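# Criticisms Mark Where Examples Run Out: A Local Law for the MMD Witness Function

Claude

*Autonomous unpublished manuscript*

## Abstract

`MMD-critic` summarizes data by prototypes, which minimize the maximum mean discrepancy (MMD), and criticisms, which maximize the absolute witness function. Criticisms are usually read as atypical examples, although nothing in their definition favors rare points. We determine where they lie. Our setting is the kernel $\exp(-\gamma\|x-y\|)$, a fixed dimension $d\ge2$, and a smooth density $p$ with regular tails, such as any finite Gaussian mixture. If $m$ prototypes cannot be improved by a single swap, then every maximizer of the absolute witness function satisfies $p(x)=m^{-1+o(1)}$. For randomly sampled prototypes, the maximizers instead stay in the bulk of the distribution. For globally optimal prototypes we also identify the witness function: away from the tails, its local average is asymptotically a constant plus a universal positive multiple of $\gamma\,m^{-1-1/d}p(x)^{-1/d}$. The results transfer to prototypes and unregularized criticisms selected from a sample of sufficiently large polynomial size.

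## 1 Introduction and Related Work

A reader who is shown only typical examples may form too simple a picture of a dataset. Kim, Khanna and Koyejo (2016) proposed showing *criticisms* as well. Their method, `MMD-critic`, first chooses prototypes whose empirical distribution is close to the data in MMD. Following the model criticism of Lloyd and Ghahramani (2015), it then reports the points at which the witness function is largest in absolute value. In their experiments these were oddly written digits and unusual photographs.

Their analysis concerns how the two selection problems can be optimized. It does not explain why the second should produce unusual points. The witness function is a difference of two kernel averages, and both are small in sparse regions. For random prototypes it peaks in the bulk of the data (Proposition 6). If criticisms are rare, this must come from the way the prototypes were optimized. Bounds on the value of the MMD do not settle the matter, since they do not say where the error lies.

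We prove that criticisms are rare, and find how rare. For the kernel $\exp(-\gamma\|x-y\|)$, a regular density $p$ in fixed dimension $d\geq 2$, and $m\to\infty$, we show the following.

- For every swap-stable prototype set, the witness function is constant away from the tails, up to an error $m^{-1}(mp(x))^{-1/d}$ and logarithmic factors. It does oscillate by this amount near every such $x$ (Theorem 3).
- For optimal prototypes the logarithms disappear, and local averages obey an exact asymptotic formula. The smoothed witness function ranks points by rarity (Theorem 4).
- For every swap-stable set, criticisms occur where $p(x)=m^{-1+o(1)}$ (Theorem 5). This is the level at which a summary with $m$ equal weights runs out of examples.

Swap-stable sets can be computed in polynomial time by following greedy selection with swaps, and Corollary 7 applies the results to this procedure on a large sample. We do not cover greedy selection without swaps, or the Gaussian kernel. With the log-determinant regularizer of Kim et al., our results cover only the first greedily selected criticism.

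## 2 Preliminaries

We fix $d\ge2$ and write $\ell=\log m$. Constants $c,C$ are positive, depend only on $d$, and may change between lines. Constants $C_p$ may also depend on $p$. The ball with center $x$ and radius $R$ is $B(x,R)$, and $B_R=B(0,R)$. The oscillation of a function is $\operatorname{osc}=\sup-\inf$.

**Definition 1.** *A density $p=e^{-V}$ on $\mathbb R^d$ is* regular *if $V$ is smooth, each derivative of $V$ grows at most polynomially, and there are $\alpha,c_0,C_0>0$ such that, for all large $|x|$,*
$$x\cdot\nabla V(x)\ge c_0|x|^\alpha,\qquad |\nabla V(x)|\le C_0|x|^{\alpha-1}.$$

Every finite mixture of nondegenerate Gaussians is regular with $\alpha=2$. Indeed, $\nabla V(x)$ is a convex combination of the vectors $\Sigma_j^{-1}(x-\mu_j)$, and each derivative of $p$ is bounded by a polynomial times $p$.

### 2.1 Maximum Mean Discrepancy (MMD)

Rescaling space reduces any fixed $\gamma$ to $\gamma=1$, so let $k(x)=e^{-|x|}$. For prototypes $\mathsf Z=(z_1,\dots,z_m)$ in $\mathbb R^d$, put
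$$\rho=mp,\qquad \mu=\sum_i\delta_{z_i},\qquad \nu=\rho\,dx-\mu,\qquad F=k*\nu,\qquad \mathcal E(\mathsf Z)=\int F\,d\nu .$$
Then $F/m$ is the witness function and $\mathcal E/m^2$ is the squared MMD (Gretton et al., 2012). The natural spacing of prototypes near $x$ is
$$h(x)=(mp(x))^{-1/d}.$$

**Definition 2.** *Let $\sigma=m^{-10}$ and $\mathsf D=\{p\ge m^{-2}\}$. We call $\mathsf Z$* stable *if moving one prototype to a point of $\mathsf D$ never lowers $\mathcal E$ by more than $\sigma$. We call it* optimal *if $\mathcal E(\mathsf Z)$ is within $\sigma$ of the infimum over all $m$-tuples.*

Optimal sets are stable. The tolerance $\sigma$ and the set $\mathsf D$ let us pass to finite samples.

## 3 A Local Law for Prototypes and Criticism

In this section $p$ is regular, and $m$ is sufficiently large depending on $p$. Proofs follow the references.

### 3.1 The Witness Function of Selected Prototypes

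**Theorem 3 (Stable Prototypes).** *There are $A=A(p)$ and $K=K(d)$ with the following property. For every stable $\mathsf Z$ there is a number $\lambda$ such that, whenever $mp(x)\ge\ell^A$,*
$$|F(x)-\lambda|\le \ell^A h(x),\qquad c\,h(x)\le\operatorname*{osc}_{B(x,Kh(x))}F\le C\,h(x).$$

For optimal prototypes we can identify the leading term. Fix, for each $d$, a smooth probability density $\varphi$ supported in $B_1$, and let $\varphi_{x,R}(y)=R^{-d}\varphi((y-x)/R)$.

**Theorem 4 (Optimal Prototypes).** *There are $\kappa,\beta>0$ depending only on $d$, and $A=A(p)$, with the following property. For every optimal $\mathsf Z$ there is a number $\lambda$ such that, whenever $mp(x)\ge\ell^A$, $h=h(x)$ and $h\le R\le h^{2/3}$,*
$$|F(x)-\lambda|\le Ch,$$
$$\int\varphi_{x,R}\,(F-\lambda)=\Big(\frac{d-1}{2d}\,\kappa+O\big((h/R)^\beta\big)\Big)h, \tag{1}$$
$$\frac1{mp(x)}\sum_i\varphi_{x,R}(z_i)\,(F(z_i)-\lambda)=\Big(-\frac{d+1}{2d}\,\kappa+O\big((h/R)^\beta\big)\Big)h. \tag{2}$$
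*The implied constants depend only on $d$.*

Let $\bar f(x)$ be the witness function averaged at radius $h(x)^{2/3}$. For fixed $x,x'$, (1) gives
$$m^{1+1/d}\big(\bar f(x)-\bar f(x')\big)\longrightarrow\frac{(d-1)\kappa}{2d}\big(p(x)^{-1/d}-p(x')^{-1/d}\big).$$
A general bandwidth multiplies this limit by $\gamma$. The limit involves $p$ itself, not the smoothed density $k*p$, even though the bandwidth is fixed.

For intuition, representing a density $\rho'$ by unit masses costs about $\kappa\int(\rho')^{1-1/d}$. The marginal cost of a prototype is therefore higher in sparse regions. The optimum places slightly too few prototypes there, and the witness function records the shortage.

### 3.2 Model Criticism

**Theorem 5 (Location of Criticisms).** *There are $A=A(p)$ and a sequence $\eta_m\to0$, depending only on $p$, such that every stable $\mathsf Z$ satisfies:*

1. *$\ell^{-A}\le\|F\|_\infty\le\ell^A$.*
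2. *Every prototype has $p(z_i)\ge m^{-1-\eta_m}$.*
3. *Every $x$ with $|F(x)|\ge\frac12\|F\|_\infty$ has*
$$m^{-1-\eta_m}\le p(x)\le\frac{(\log m)^A}{m}. \tag{3}$$

The region described by (3) has probability at most $(\log m)^{O(1)}/m$. Criticisms are therefore outliers. They are not arbitrarily extreme, since points of density $m^{-1.01}$ are eventually never selected. The number of prototypes sets the rarity of the criticisms.

The conclusion fails without optimization.

**Proposition 6 (Random Prototypes).** *Draw the prototypes independently from $p$. For every $\epsilon>0$ there is a fixed ball that, for each large $m$, contains $\{|F|\ge\frac12\|F\|_\infty\}$ with probability at least $1-\epsilon$.*

## 4 Related Work

Most theory for MMD point selection bounds a global error. This includes greedy selection (Teymur et al., 2021), support points (Mak and Joseph, 2018), kernel thinning (Dwivedi and Mackey, 2024), and the sharp rates for power kernels of Colasanto et al. (2026). Phillips and Tai (2020) construct coresets with a uniformly small witness function. Chen et al. (2025) show that stationary MMD points integrate fixed functions with error $o(\mathrm{MMD})$. Dorigo (2026) uses the witness function to localize a difference between two distributions, and notes that in that setting it does not measure the improbability of individual points. We know of no earlier theorem that locates the extrema of the witness function of optimized prototypes.

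The closest methods come from Coulomb and Riesz gases. Energy equidistribution and local laws were proved by Rota Nodari and Serfaty (2015), Petrache and Rota Nodari (2018), Armstrong and Serfaty (2021), and Peilen and Serfaty (2025). We borrow their strategy of descending through scales and replacing parts of a configuration. The use of transport and of vanishing anisotropy follows Leblé and Serfaty (2018).

Those works treat Riesz exponents in $[d-2,d)$. Our kernel has local exponent $-1$, below that range, and its potential solves an equation of order $d+1$. In place of their screening construction we use a Lipschitz envelope supplied by swap stability, together with random rounding. We also need estimates that remain valid far into the tails. Our energy lower bound is a Fourier argument in the style of Beck (1984), and the rounding is stratified sampling along a space-filling curve (He and Owen, 2016).

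## 5 Results for Sampled Datasets

Now let prototypes and criticisms be chosen from a dataset, using its empirical MMD and witness function. The unregularized criticisms are the $c_*$ non-prototype points with the largest absolute witness values. The first of them is also the first greedy choice under the log-determinant regularizer, because $k(0)=1$.

**Corollary 7.** *Let $p$ be regular, $m$ large and $c_*\le m$. Draw $n\ge m^{32d}$ independent points from $p$. With probability at least $1-1/m$:*

1. *Every $m$-element subset whose empirical $\mathrm{MMD}^2$ cannot be lowered by more than $m^{-13}$ with one swap is stable. All its $c_*$ unregularized criticisms satisfy (3).*
2. *Every $m$-element subset of minimum empirical MMD is optimal, so Theorem 4 applies to it.*
3. *The empirical and population witness functions differ uniformly by at most $m^{-14}$.*

Since $\mathrm{MMD}^2\le2$, at most $2m^{13}$ swaps take any initial subset to one of the first kind. We have not optimized these exponents.

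## 6 Conclusion

For the Laplace kernel and regular densities, optimizing the prototypes turns the witness function into a measure of rarity, and criticisms lie where the density is about $1/m$. Our results are asymptotic in fixed dimension. Whether they extend to the Gaussian kernel, to greedy selection without swaps, or to growing dimension remains open.

## Notation and Tools for the Proofs

Throughout, $\mathsf Z$ is stable. We write $a\prec b$ if $a\le\ell^{C_p}b$.

**Geometry.** Regularity gives $V(x)\asymp|x|^\alpha$ at infinity, and $V\le V(x)+C_p$ on the segment from $0$ to $x$. Let $\mathsf B$ be the centered ball of radius $\ell^{2+2/\alpha}$. It contains $\mathsf D$, and both $\rho$ and $k*\rho$ have integral at most $1/m$ outside it. In particular $\int_{\mathsf D^c}\rho\prec1/m$. Since $\int F=0$ and $F\le k*\rho$,
$$\|F\|_{L^1}=2\int F^+\le2\int_{\mathsf B}F^++2/m. \tag{4}$$

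**Stability.** Moving $z_i$ to $x$ changes $\mathcal E$ by $2[F(z_i)-F(x)+1-k(x-z_i)]$. Define
$$H(x)=\sigma+\min_i\{F(z_i)+1-k(x-z_i)\},\qquad \lambda_0=\min_iF(z_i).$$
Then $H$ is 1-Lipschitz, and
$$F\le H\ \text{ on }\mathsf D,\qquad H(z_i)\le F(z_i)+\sigma,\qquad\lambda_0\le H\le\lambda_0+2. \tag{5}$$

Define $\nabla F=(\nabla k)*\nu$ everywhere, with $\nabla k(0)=0$. The function $k(x)-|x|^2/2$ is concave, and $|\nabla^2(k*\rho)|\le C_pm$ because $\nabla^2k\in L^1$. Stability therefore gives $\nabla F(z_i)\cdot y\le\sigma+C_pm|y|^2$ when $z_i+y\in\mathsf D$. Hence
$$|\nabla F(z_i)|\le C_pm^{-4}\quad\text{if }B(z_i,m^{-5})\subset\mathsf D. \tag{6}$$

**Fourier analysis.** Put $s=(d+1)/2$ and $\theta=1/(2s)$. The kernel $k_t(x)=e^{-t|x|}/t$ has Fourier transform $a_d(t^2+|\xi|^2)^{-s}$ for a constant $a_d>0$. Convolution with it is inverted by $L_t=a_d^{-1}(t^2-\Delta)^s$.

Write $L=L_1$ and norm the Sobolev space $H^q$ by $\|u\|_q=\|L^{q/(2s)}u\|_{L^2}$. Then $H^s$ is the reproducing kernel Hilbert space of $k$. Thus $\mathcal E=\|\nu\|_{-s}^2=\|F\|_s^2$, and
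$$|u(x)|\le\|u\|_s,\qquad|u(x)-u(y)|\le\|u\|_s\sqrt{2|x-y|}.$$

We use four standard facts. For the first two see Stein (1993, Chapter VI), and for the last see Giaquinta and Giusti (1982, Lemma 1.1). The integer $J=J(d)$ is fixed and sufficiently large.

- **(F1)** Suppose a Fourier multiplier is homogeneous of degree $q>0$ in $(t,\xi)$ and smooth away from $(0,0)$. Off the origin, the $j$th derivatives of its convolution kernel are $O(|y|^{-d-q-j})$, uniformly in $t\in(0,1]$.
- **(F2)** An operator with symbol in $S^q_{1,0}$ maps $H^{q'}$ to $H^{q'-q}$. For a multiplier $P(\xi)$ of order $q$, the commutator $[P,\psi]$ has order $q-1$ and symbol $-i\nabla_\xi P\cdot\nabla\psi$ modulo order $q-2$. For the orders used here, the bounds are controlled by $\|\psi\|_{C^J}$.
- **(F3)** $\|u\|_{s-1}\le C\|u\|_s^{1-\theta}\|u\|_{L^1}^\theta$. This is interpolation together with $L^1\subset H^{-s}$.
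- **(F4)** Suppose a bounded $g\ge0$ satisfies $g(\tau)\le\frac12g(\tau')+b(\tau'-\tau)^{-C}$ for $8\le\tau<\tau'\le9$. Then $g(8)\le C'b$.

Also, the symbol of $L_t-L$ is $O((1+|\xi|)^{2s-2})$, uniformly for $t\le1$.

**Windows.** Fix $r=\ell^{-C_p}$ so small that $r^j|\nabla^jV|\le1/100$ on $\mathsf D$ for $1\le j\le J$. A *window* is a pair $(x_0,R)$ with $R\le r$ and $N:=\rho(x_0)R^d\ge1$. Set
$$\varepsilon=N^{-1/d}=h(x_0)/R,\qquad X=\varepsilon^{1-s},\qquad\text{so that }X^2=N\varepsilon .$$

In a window we use the coordinate $y=(x-x_0)/R$ and keep the names $\rho,\mu,\nu$ for the pushed-forward measures. The ball $B_{10}$ corresponds to a subset of $\mathsf D$. On it, $\rho/N$ and $N/\rho$ have bounded $C^J$ norms. Put
$$U(y)=\frac{F(x)-H(x_0)}R,\qquad\tilde H(y)=\frac{H(x)-H(x_0)}R,$$
$$\Lambda=1+R^d|H(x_0)|+\int|\tilde H-U|\min(1,|y|^{-d-s})\,dy.$$
Since $|\tilde H(y)|\le|y|$ and $s>1$, the same weighted integral of $|U|$ is at most $C\Lambda$. Moreover,
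$$\nu=L_RU+a_d^{-1}R^dH(x_0).$$

A *$\delta$-cutoff*, for $0<\delta\le1$, is a smooth compactly supported function with values in $[0,1]$ and $C^J$ norm at most $C\delta^{-J}$. Let $\psi,\chi$ be $\delta$-cutoffs in $B_9$, with $\chi=1$ within distance $\delta$ of $\operatorname{supp}\psi$, and let $u=\chi U$. By (F1), near $\operatorname{supp}\psi$ the difference $\nu-L_Ru$ is a function of $C^1$ norm at most $C\delta^{-C}\Lambda$. With (F2), this gives
$$\|\psi\nu-L(\psi U)\|_{-s}+\|\psi\nu\|_{-s-1}\le C\delta^{-C}(\|u\|_{s-1}+\Lambda),\qquad\Big|\int\psi\,d\nu\Big|\le C\delta^{-C}\Lambda. \tag{7}$$

## Proof of Theorem 3

We bound the energy in a window in terms of $\Lambda$, and then bound $\Lambda$ at every scale. Fix a cutoff $\chi_0$ that equals 1 on $B_6$ and is supported in $B_7$.

**Lemma 8.** *In every window,*
$$\|\chi_0U\|_s^2+N\int_{B_6}|\tilde H-U|\le C(X^2+\Lambda^2).$$

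*Proof.* Let $7\le\tau<\tau'\le9$ and $\delta=(\tau'-\tau)/3$. Choose $\psi,\chi$ as in (7), with $\psi=1$ on $B_\tau$ and $\chi$ supported in $B_{\tau'}$. By (5), $\tilde H-U$ is nonnegative on $B_{10}$ and at most $\sigma/R\le1/m$ at prototypes. Therefore
$$\int\psi^2U\,d\nu+\int\psi^2|\tilde H-U|\rho\le\int\psi^2\tilde H\,d\nu+1. \tag{8}$$
Let $E=C\delta^{-C}(\|u\|_{s-1}+\Lambda)$. By (7), the first term is at least $\|\psi U\|_s^2-E\|\psi U\|_s$.

Mollify $g=\psi\tilde H$ at scale $\varepsilon$. Since $g$ is $C/\delta$-Lipschitz, we have $\|g-g_\varepsilon\|_\infty\le C\varepsilon/\delta$ and $\|g_\varepsilon\|_s\le CX/\delta$. By (7), $\int\psi\,d|\nu|\le CN+C\delta^{-C}\Lambda$. So the right side of (8) is at most
$$C\delta^{-1}X(\|\psi U\|_s+E)+C\delta^{-C}(X^2+\Lambda).$$

Let $\Theta(\tau)$ be the least $H^s$ norm of a function agreeing with $U$ on $B_\tau$. By (F3), $\|u\|_{s-1}\le C\delta^{-C}\Theta(\tau')^{1-\theta}\Lambda^\theta$. Young's inequality now gives
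$$\Theta(\tau)^2+N\int_{B_\tau}|\tilde H-U|\le\tfrac12\Theta(\tau')^2+C\delta^{-C}(X^2+\Lambda^2).$$
Apply (F4) to bound $\Theta(8)$, and then take $(\tau,\tau')=(7,8)$. ∎

**Lemma 9.** *We have $|\lambda_0|+\|F\|_{L^1}\prec1$, and $|F|\prec1$ on $\{\rho\le r^{-d}\}$.*

*Proof.* Work in the original coordinates. Put
$$M=4r^{-d}+|\lambda_0|+\|F\|_{L^1},\qquad T=M^{3/2},\qquad F_0=F-\lambda_0.$$
The function $F_0$ is nonnegative at prototypes, at most 2 on $\mathsf D$, and at most $2m$ everywhere. Hence, for $0\le\omega\le1$,
$$\int\omega^2F_0\,d\nu\le2\int\omega^2\rho+\ell^{C_p}. \tag{9}$$
Taking $\omega=1$ gives $\|F\|_\infty^2\le\mathcal E\le3m$. By (4), $M\prec\sqrt m$, so $T=o(m)$.

Choose $\chi,\zeta$ to be fixed smooth functions of $\rho/T$, with values in $[0,1]$, such that

- $\chi=0$ for $\rho\le T$, and $\chi=1$ for $\rho\ge2T$;
- $\zeta=1$ for $T/2\le\rho\le4T$, and $\zeta=0$ outside $T/4\le\rho\le8T$.

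Their $C^J$ norms are $\prec1$. Cover $\{\rho\ge T/4\}$ by $\prec1$ windows of radius $r$. Each has $\Lambda\prec M$. Lemma 8 and a partition of unity give
$$\int_{\{\rho\ge T/4\}}|F_0|\prec1+M^2/T\prec M^{1/2},\qquad\|\zeta F_0\|_s\prec T^{1/2}+M\prec M. \tag{10}$$

Let $\omega=1-\chi$ and $W=F-\chi F_0=\lambda_0+\omega F_0$. Since $\nu=LF$ has total mass zero,
$$\begin{aligned}\int\omega^2F_0\,d\nu&=\langle W-\omega\chi F_0,\;L(W+\chi F_0)\rangle\\&=\|W\|_s^2+a_d^{-1}\lambda_0\int\chi^2F_0+\langle\omega F_0,[L,\chi]\chi F_0\rangle.\end{aligned}$$
The left side is $\prec T$ by (9). The middle term has absolute value $\prec M^{3/2}$ by (10).

In the last term, split each $F_0$ as $\zeta F_0+(1-\zeta)F_0$. By (F2), (F3) and (10), the part with $\zeta F_0$ in both places has absolute value
$$\prec\|\zeta F_0\|_s\|\zeta F_0\|_{s-1}\prec M^{2-\theta/2}.$$
In each other part, the functions on the two sides of the commutator have supports at distance at least $r$. By (F1), these parts have absolute value
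$$\prec(\|F\|_{L^1}+|\lambda_0|)\,\|\chi F_0\|_{L^1}\prec M^{3/2}.$$

Consequently $\|W\|_\infty\le\|W\|_s\prec M^{1-\theta/4}$. At a mode of $p$ we have $W=\lambda_0$, and everywhere $F=W+\chi F_0$. So (4) and (10) give $M\prec M^{1-\theta/4}$, that is, $M\prec1$. Finally, $F=W$ on $\{\rho\le r^{-d}\}$. ∎

Call a window a *bulk window* if $\rho(x_0)\ge\ell^A$. We will increase $A$ finitely many times, so that estimates already proved also apply to neighboring windows.

**Lemma 10.** *If $A$ is large enough, then in every bulk window the function $u=\chi_0U$ satisfies*
$$\Lambda\le CX^{1/2},\qquad\|u\|_s\le CX,\qquad\|u\|_{L^1}\le C,\qquad\|u\|_{s-1}\le CX^{1-\theta}.$$

*Proof.* For $r/2\le R\le r$, Lemma 9 gives $\Lambda\prec1$, so $\Lambda\le X^{1/2}$ when $A$ is large. Now keep $x_0$ fixed and halve $R$. Split the integral defining $\Lambda(R/2)$ at distance $R$ from $x_0$. The outer part scales by $2^{1-s}$, and Lemma 8 bounds the inner part. Thus
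$$\Lambda(R/2)\le2^{1-s}\Lambda(R)+C\big(1+\Lambda(R)^2/N\big).$$

Choose $K_1\ge1$ with $2^{1-s}K_1+2C\le2^{(1-s)/2}K_1$. Since $X\le\sqrt N$ and $X(R/2)=2^{1-s}X(R)$, the bound $\Lambda\le K_1X^{1/2}$ passes from $R$ to $R/2$ while $N\ge K_1^4$. Only boundedly many further halvings keep $N\ge1$, and the recursion keeps $\Lambda$ bounded during them. The other claims follow from Lemma 8 and (F3). ∎

**Energy density.** Define the vector field $G=a_d^{-1/2}\nabla(1-\Delta)^{(s-1)/2}F$. In a window we multiply it by $R^{s-1}$, so that it becomes
$$G=a_d^{-1/2}\nabla(R^2-\Delta)^{(s-1)/2}U.$$
In a bulk window, (F1) and Lemma 10 show that $G$ differs from $a_d^{-1/2}\nabla(1-\Delta)^{(s-1)/2}u$ by $O(X^{1-\theta})$ in $L^2(B_5)$. In particular, $\int_{B_5}|G|^2\le CX^2$.

Write $\approx$ for equality up to $C\delta^{-C}X^{2-\theta}$. For $\delta$-cutoffs $\psi,\psi'$ in $B_5$, (7) and (F2) give
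$$\int\psi\psi'U\,d\nu\approx\langle\psi\nu,\psi'\nu\rangle_{-s}\approx\int\psi\psi'|G|^2, \tag{11}$$
$$\int\psi^2G_iG_j\approx(2\pi)^{-d}\int\frac{\xi_i\xi_j}{1+|\xi|^2}\,\hat k(\xi)\,|\widehat{\psi\nu}(\xi)|^2\,d\xi. \tag{12}$$
Indeed, replacing $\psi\nu$ by $L(\psi u)$, commuting a cutoff with a multiplier, or dropping a lower-order symbol each costs at most $C\delta^{-C}X(\|u\|_{s-1}+\Lambda)$.

**Lemma 11.** *In a bulk window, every smooth vector field $v$ supported in $B_3$ satisfies*
$$2\int\rho\,v\cdot\nabla U=\int\Big[(d+1)\,G\cdot(\nabla v)G-|G|^2\operatorname{div}v\Big]+O\big(\|v\|_{C^J}X^{2-\theta}\big).$$

*Proof.* By (6), the left side equals $2\int v\cdot\nabla U\,d\nu+O(\|v\|_\infty)$. This integral is the limit of the corresponding integrals with $U$ and $\nu$ radially mollified, because $\nabla k$ is bounded, odd, and continuous off the origin. We may therefore compute as for smooth functions.

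On $B_4$, $\nu-L_Ru$ has $C^1$ norm $O(\Lambda)$. After integration by parts it contributes $O(\|v\|_{C^1}\Lambda)$. Replacing $L_R$ by $L$ costs $O(\|v\|_{C^J}\|u\|_s\|u\|_{s-1})$. What remains is
$$2\langle v\cdot\nabla u,Lu\rangle=\big\langle u,\big([L,v\cdot\nabla]-(\operatorname{div}v)L\big)u\big\rangle.$$
By (F2), modulo order $2s-1$ this operator has symbol
$$a_d^{-1}(1+|\xi|^2)^{s-1}\big[\,2s\,\xi\cdot(\nabla v)\xi-|\xi|^2\operatorname{div}v\,\big].$$
Since $2s=d+1$, this is the principal symbol of the stated quadratic form. Lemma 10 bounds the errors. ∎

**Oscillation.** Fix a cutoff $\psi$ in $B_1$ that equals 1 on $B_{1/2}$. For $t\ge1$ we have $\hat k\ge\hat k_t$. Expanding the $k_t$-energy and discarding nonnegative terms gives
$$\|\psi\nu\|_{-s}^2\ge\frac1t\Big(\int\psi^2\,d\mu-CNt^{-d}\int\psi\,d\mu\Big).$$
For large $N$, both integrals are comparable to $N$ by (7). Taking $t$ to be a large constant times $1/\varepsilon$ gives
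$$\|\psi\nu\|_{-s}^2\ge cX^2. \tag{13}$$

Let $\bar U=O(1)$ be the mean of $U$ on $B_1$. By (7), (11) and (13), once $N\ge K^d$ for a suitable $K=K(d)$,
$$cX^2\le\int\psi^2(U-\bar U)\,d\nu\le CN\operatorname*{osc}_{B_1}U.$$
Take $R=Kh(x_0)$. This gives the lower bound on the oscillation. The upper bound follows from $\|u\|_\infty\le\|u\|_s\le C$.

**Chaining.** Suppose a function $\Psi$ and an exponent $b\ge0$ satisfy, in every bulk window,
$$\Big|\int\Psi(x_0+Ry)\operatorname{div}w(y)\,dy\Big|\le C\|w\|_{C^J}\,h(x_0)\,\varepsilon^b \tag{14}$$
for smooth fields $w$ supported in $B_3$.

For $|y_0|\le1$ and $1/2\le\tau\le1$, the difference $\varphi-\varphi_{y_0,\tau}$ is the divergence of such a field with bounded $C^J$ norm. To construct it, translate and dilate $\varphi$ continuously and integrate the flux. So (14) bounds the change in $\int\varphi_{x,R}\Psi$ when $x$ moves by at most $R$, or when $R$ shrinks by at most a factor of two.

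Set $\lambda=\int\varphi_{0,r}\Psi$. Move from $0$ to $x$ along a segment in $\prec1$ steps of length at most $r$. On this segment $h\le C_ph(x)$. Then shrink the radius to any $R\in[h(x),r]$. Writing $h=h(x)$, we obtain
$$\Big|\int\varphi_{x,R}\Psi-\lambda\Big|\le\ell^{C_p}h\,(h/r)^b+Ch\sum_{j\ge0:\,2^jR\le r}\Big(\frac h{2^jR}\Big)^b. \tag{15}$$

Lemma 11 with $v=Nw/\rho$ gives (14) for $\Psi=F$ and $b=0$. The sum in (15) then has $O(\ell)$ terms. Taking $R=h$ and using the oscillation bound gives $|F(x)-\lambda|\prec h(x)$. ∎

## Proof of Theorem 4

We show that local averages of $G\otimes G$ are isotropic and determined by the density, and then apply Lemma 11.

Call a bulk window *flat* if $R/r\le\varepsilon$. In a flat window, $|\rho/N-1|\le\varepsilon$ on $B_{10}$.

**Lemma 12.** *There is $\beta_0=\beta_0(d)\in(0,1)$ with the following property. Take two flat windows of optimal sets, possibly with different $m$ and $p$. Mark the second by primes and suppose $|N'/N-1|\le\varepsilon$. If $\mathbf S$ is symmetric and traceless, $\|\mathbf S\|\le1$, and $|t|\le1/(d+1)$, then*
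$$\int_{e^{t\mathbf S}B_1}|G|^2\le\int_{B_1}\big(|G'|^2+(d+1)t\,G'\cdot\mathbf SG'\big)+CX^2(t^2+\varepsilon^{\beta_0}).$$

*Proof.* We may assume $\varepsilon$ is small. Let $\delta=\varepsilon^{2\beta_0}$, with $\beta_0<1/4$ so small that each factor $\delta^{-C}X^{-\theta}$ below is at most $\varepsilon^{\beta_0}$. Put
$$\Omega=e^{t\mathbf S}B_1,\qquad\Phi=(1+5\varepsilon)e^{t\mathbf S}.$$
Choose a $\delta$-cutoff $\psi_1$ equal to 1 on $\Omega$ and supported within distance $\delta$ of it. Choose a $\delta$-cutoff $\psi$ equal to 1 on $B_{1-2\delta}$ and supported in $B_{1-\delta}$. Then $\Phi(\operatorname{supp}\psi)\subset\Omega$.

*Replacement.* Let $\zeta$ be the uniform probability density on $\Omega$, and let $b=\int\psi_1d\nu-\int\psi\,d\nu'$. Define
$$\bar\mu=(1-\psi_1)\mu+\Phi_\#(\psi\mu')+\big[\psi_1\rho-\Phi_\#(\psi\rho')\big]-b\zeta.$$
This measure has mass $m$. The bracket is nonnegative, has mass $O(\delta N)$, and has density at least $\varepsilon N=X^2$ on $\Omega$. By (7), $|b|\le C\delta^{-C}X^{1/2}$. Hence $\bar\mu\ge0$.

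Put $\nu_1=\Phi_\#(\psi\nu')$. Replacing $\mu$ by $\bar\mu$ adds $\nu_2=-\psi_1\nu+\nu_1+b\zeta$ to $\nu$. The change in $\mathcal E/R$ is
$$2\int U\,d\nu_2+\iint k_R(y-y')\,d\nu_2(y)\,d\nu_2(y').$$
The measure $\nu_2$ has mass zero and is supported in $B_3$. Thus $|\hat\nu_2(\xi)|\le C|\xi|\,\|\nu_2\|_{-s-1}$ for $|\xi|\le1$. Comparing Fourier transforms, the double integral equals $\|\nu_2\|_{-s}^2+O(\|\nu_2\|_{-s-1}^2)$, which is $\approx\|\nu_2\|_{-s}^2$ by (7).

Since $\psi_1=1$ on the support of $\nu_1$, (7) also gives $\int U\,d\nu_1\approx\langle\psi_1\nu,\nu_1\rangle_{-s}$. The cross terms cancel, and the terms containing $b$ are within the error. By (11), the change is
$$\approx\int(\psi_1^2-2\psi_1)|G|^2+\|\nu_1\|_{-s}^2\ \le\ -\int_\Omega|G|^2+\|\nu_1\|_{-s}^2.$$

*Rounding.* The measure $\bar\mu$ consists of unit atoms and a nonnegative remainder in $B_3$ of integer mass $n_0\le C\delta N$. Here we count the atoms in the transition layers of $\psi_1$ and $\psi$ by applying (7) to cutoffs covering those layers.

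Order the remainder along a $1/d$-Hölder curve filling a cube that contains $B_3$. Cut it into $n_0$ consecutive pieces of unit mass, splitting atoms if needed. By concavity, their diameters sum to at most $Cn_0^{1-1/d}$. Independently sample one point from each piece.

The resulting $m$-point measure has mean $\bar\mu$. Since $k_R(0)-k_R(y)\le|y|$, the expected increase in $\mathcal E/R$ is at most the sum of the diameters, which is at most $C\delta^{1/2}X^2$. No competitor lowers $\mathcal E/R$ by more than $\sigma/R\le1$. Therefore
$$\int_\Omega|G|^2\le\|\nu_1\|_{-s}^2+CX^2\varepsilon^{\beta_0}.$$

*Deformation.* We have $\|\nu_1\|_{-s}^2=(2\pi)^{-d}\int(\det\Phi)^{-1}\hat k(\Phi^{-1}\xi)\,|\widehat{\psi\nu'}|^2\,d\xi$. Uniformly in $\xi$,
$$\frac{\hat k(\Phi^{-1}\xi)}{\det\Phi}=\hat k(\xi)\Big(1+(d+1)t\,\frac{\xi\cdot\mathbf S\xi}{1+|\xi|^2}+O(t^2+\varepsilon)\Big).$$
Apply (11) and (12). The integrand $|G'|^2+(d+1)t\,G'\cdot\mathbf SG'$ is nonnegative, so its weight $\psi^2$ may be increased to $1_{B_1}$. ∎

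**The constant $\kappa$.** For each small $\varepsilon$, choose one flat window with that parameter, for instance from an optimal set for a standard Gaussian with $m$ large. Let $\kappa(\varepsilon)\le C$ be its mean of $|G|^2/X^2$ over $B_1$. Lemma 12 with $t=0$, applied in both directions, shows that this mean is $\kappa(\varepsilon)+O(\varepsilon^{\beta_0})$ in every flat window with $N=\varepsilon^{-d}(1+O(\varepsilon^2))$.

Now let $\varepsilon_1$ be small, take a flat window with $\varepsilon\le\varepsilon_1^2$, and let $\Omega\subset B_2$ be convex. The balls of radius $\varepsilon/\varepsilon_1$ centered in $B_3$ are flat windows whose value of $N$ is $\varepsilon_1^{-d}(1+O(\varepsilon_1^2))$. Integrate their mean energies over the inner and outer parallel sets of $\Omega$. This gives
$$X^{-2}\int_\Omega|G|^2=\kappa(\varepsilon_1)|\Omega|+O(\varepsilon_1^{\beta_0}).$$
Taking $\Omega=B_1$ shows that $\kappa(\varepsilon)$ has a limit $\kappa$ as $\varepsilon\to0$, and that $\kappa(\varepsilon_1)=\kappa+O(\varepsilon_1^{\beta_0})$. By (11) and (13), $\kappa>0$. Taking $\varepsilon_1=\sqrt\varepsilon$ gives
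$$X^{-2}\int_\Omega|G|^2=\kappa|\Omega|+O(\varepsilon^{\beta_0/2}). \tag{16}$$

**Isotropy.** Apply Lemma 12 with the same window on both sides and $t=\pm\varepsilon^{\beta_0/4}/(d+1)$. Since $|e^{t\mathbf S}B_1|=|B_1|$, (16) gives
$$\Big|\int_{B_1}G\cdot\mathbf SG\Big|\le CX^2\varepsilon^{\beta_0/4}.$$
So in a flat window, the mean of $G\otimes G$ on $B_1$ is $X^2\big(\frac\kappa d\mathbf I+O(\varepsilon^{\beta_0/4})\big)$.

In any bulk window with small $\varepsilon$, balls of radius $\varepsilon^{2/3}$ are flat windows with parameter comparable to $\varepsilon^{1/3}$. Averaging over them gives, for $\phi$ supported in $B_3$,
$$\int\phi\,G\otimes G=\frac\kappa d\,\mathbf I\int\phi\,\rho^{1-1/d}+O\big(\|\phi\|_{C^1}X^2\varepsilon^{\beta_0/12}\big). \tag{17}$$
When $\varepsilon$ is bounded below, this follows directly from $\int_{B_5}|G|^2\le CX^2$.

**The witness function.** Insert (17) into Lemma 11. For some $\beta=\beta(d)>0$, up to an error $O(\|v\|_{C^J}X^2\varepsilon^{2\beta})$,
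$$2\int\rho\,v\cdot\nabla U=\frac\kappa d\int\rho^{1-1/d}\operatorname{div}v=\frac{(d-1)\kappa}d\int\rho\,v\cdot\nabla\rho^{-1/d}.$$
Taking $v=Nw/\rho$ proves (14) with $b=2\beta$ for
$$\Psi=F-\frac{(d-1)\kappa}{2d}\,h.$$

The sum in (15) is now geometric. For $A$ large we also have $\ell^{C_p}(h/r)^\beta\le1$, so the right side of (15) is at most $Ch(h/R)^\beta$. Increase $A$ so that $h\le r^3$. Then windows with $R\le h^{2/3}$ are flat, and $h$ varies in them by a factor $1+O(\varepsilon)$. This proves (1). Taking $R=h$ and using the oscillation bound proves $|F(x)-\lambda|\le Ch$.

Finally, in the window $(x,R)$ put $U_1=(F-\lambda)/R$. On $B_1$ it is $O(\varepsilon)$, and it differs from $U$ by a bounded constant. By (7), (11) and (17),
$$\int\varphi\,U_1\,d\nu=X^2(\kappa+O(\varepsilon^\beta)).$$
By (1) and flatness,
$$\int\varphi\,U_1\rho=X^2\Big(\frac{d-1}{2d}\kappa+O(\varepsilon^\beta)\Big).$$
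Subtracting the first identity from the second and multiplying by $R/N$ gives (2). ∎

## Proof of Theorem 5

Call a quantity *negligible* if it is smaller in absolute value than every fixed negative power of $\ell$. Let $A_0$ be large enough for Theorem 3 and Lemma 10.

**Size of the witness function.** Apply Theorem 3 at a point where $\rho=\ell^{A_0}$. Near it, $|F|\ge ch$ somewhere. In the window of radius $Kh$, the function $U$ has a bounded $1/2$-Hölder constant on $B_6$. So $|F|\ge ch/2$ on a ball of radius comparable to $h$. It follows that $\|F\|_{L^1}\succ1$, and (4) gives
$$\sup F\succ1. \tag{18}$$

For the upper bound, Lemma 9 covers $\{\rho\le r^{-d}\}$. Lemma 8 with $R=r$ covers $\{r^{-d}\le\rho\le\ell^{A_0}\}$. Elsewhere, Lemma 10 with $N=1$ gives $|F-H|\le Ch$. Hence $\|F\|_\infty\prec1$, which proves part 1.

**The far tail.** Put $\mathsf E=\{\rho\ge e^{-\sqrt\ell}\}$ and $\ell_2=(\log\ell)^2$. Within distance $2\ell_2$ of $\mathsf E$, regularity gives
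$$V\le\ell+\sqrt\ell+C_p\ell_2(1+\ell^{1-1/\alpha})<(1+\eta_m)\ell$$
for a suitable sequence $\eta_m\to0$ with $\eta_m\ge\ell^{-1/2}$. In particular, this neighborhood lies in $\mathsf D$.

Let $\chi$ be a fixed smooth function of $\rho e^{\sqrt\ell}$, with values in $[0,1]$, that vanishes off $\mathsf E$ and equals 1 where $\rho\ge2e^{-\sqrt\ell}$. If $\operatorname{dist}(x,\mathsf E)\ge\ell_2$, Lemma 9 gives
$$\Big|\int k(x-\cdot)\chi\,d\nu\Big|=\Big|\int F\,L\big(\chi k(x-\cdot)\big)\Big|\le C\|F\|_{L^1}\|\chi k(x-\cdot)\|_{C^J}\prec e^{-\ell_2}.$$
Also $k*((1-\chi)\rho)\le Ce^{-\sqrt\ell}$. At all such $x$, therefore,
$$F(x)=-\sum_i(1-\chi(z_i))\,k(x-z_i)+\text{negligible}. \tag{19}$$

By (18) and (19), the maximum of $F$ is attained in $\mathsf D$. Then (5) gives $F(z_i)\ge-1+\ell^{-C_p}$ for every $i$. A prototype at distance at least $\ell_2$ from $\mathsf E$ would have $F(z_i)\le-1+\text{negligible}$ by (19). So there is no such prototype, which proves part 2.

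Next,
$$\int(1-\chi)\,d\mu=\int(1-\chi)\rho+\int F\,L\chi\prec1.$$
Hence (19) shows that $F$ is uniformly negligible at distance at least $2\ell_2$ from $\mathsf E$, and in particular on $\{V\ge(1+\eta_m)\ell\}$. Its integral over that set is negligible too. Inside $\mathsf B$ this follows from $|\mathsf B|\prec1$. Outside $\mathsf B$ it follows from $|F|\le k*\rho+k*\mu$ and part 2.

**The interior.** Put
$$\mathsf I=\{V\le(1-\eta_m)\ell\},\qquad\mathsf S=\{|V-\ell|<\eta_m\ell\}.$$
On each ray, $t\,\partial_tV\ge V/C_p$ at large radii $t$. The radii at which the ray enters and leaves $\mathsf S$ therefore have ratio $1+O(\eta_m)$. Consequently $|\mathsf S|=o(|\mathsf I|)$.

By Theorem 3, $F-\lambda$ is negligible on $\mathsf I$. Since $\int F=0$,
$$|\lambda|\,|\mathsf I|\le\|F\|_\infty|\mathsf S|+\text{negligible}.$$
With (18), this gives $|\lambda|=o(\|F\|_\infty)$. If $\rho(x)\ge\ell^A$ and $A$ is large enough, then
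$$|F(x)|\le|\lambda|+\ell^{A_0-A/d}<\tfrac12\|F\|_\infty.$$
We also have $|F|<\frac12\|F\|_\infty$ on $\{V\ge(1+\eta_m)\ell\}$, where $F$ is negligible. This proves (3). ∎

## Proof of Proposition 6

By the central limit theorem in Hilbert space, $F/\sqrt m$ converges in law in $H^s$ to a Gaussian element that is almost surely nonzero. The space $H^s$ embeds continuously in $C_0(\mathbb R^d)$. So the sets
$$\Big\{g:\sup_{|x|\ge R}|g(x)|<\tfrac12\|g\|_\infty\Big\}$$
are open and increase to $H^s\setminus\{0\}$ as $R\to\infty$. The portmanteau theorem completes the proof. ∎

## Proof of Corollary 7

With probability at least $1-1/m$, two events hold.

- The MMD between the sample and $p$ is at most $m^{-14}$. This follows from Markov's inequality, since its square has mean at most $1/n$.
- Every ball of radius $m^{-30}$ centered in $\mathsf D$ contains at least $2m$ sample points. A ball of half that radius has expected count at least $cnm^{-2-30d}\ge cm^2$. Apply a Chernoff bound and a union bound over a net of size $m^{O(d)}$.

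The first event gives part 3. It also shows that the empirical and population values of $\mathcal E$ differ by $O(m^{-12})$ for every $\mathsf Z$. By the second event, any $m$ or fewer points of $\mathsf D$ can be replaced by distinct unused sample points within distance $m^{-30}$. This changes $\mathcal E$ by $O(m^{-13})$.

For a subset as in part 1, moving a prototype to any point of $\mathsf D$ therefore lowers $\mathcal E$ by at most $m^{-11}+O(m^{-12})<\sigma$. So the subset is stable. By Theorem 5, $|F|$ attains its maximum in $\mathsf D$, and this maximum is $\succ1$. At least $m$ non-prototype sample points lie within distance $m^{-30}$ of a maximizer, and $F$ is $2m$-Lipschitz. Each of the top $c_*$ empirical criticisms thus has
$$|F|\ge\|F\|_\infty-O(m^{-13})\ge\tfrac12\|F\|_\infty,$$
and so satisfies (3).

For part 2, take an $m$-tuple whose energy is within $m^{-11}$ of the population infimum. It is stable, so it lies in $\mathsf D$ by Theorem 5. Replace it by distinct nearby sample points. Comparison with this subset shows that every empirical minimizer has population energy within $m^{-11}+O(m^{-12})<\sigma$ of the infimum. ∎
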